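\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{\bar\theta}

\title{\bf Collapse to independence in Clayton and Gumbel conditional copula BART with too many trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the number of trees is an unresolved step in the conditional copula model of Basu, Leisen, Villa and Wilson. The model uses Bayesian additive regression trees (BART) whose terminal node prior is not rescaled as trees are added. We determine how far this number can be raised for a correctly specified Clayton or Gumbel copula with one covariate, known margins and a bounded parameter. Once the number of trees exceeds a fixed multiple of the sample size $n$, the posterior collapses to independence: the posterior mean of the average Kendall's tau tends to zero, however strong the true dependence. If the true parameter is constant and lies at distance $\theta\ge1$ from its value under independence, the critical number of trees has order $n\theta^2/\log(e+\theta)$, with upper and lower bounds that match up to a constant free of $\theta$. For the Clayton copula with $\theta<1$, the same order separates estimation within a constant factor from underestimation by any prescribed factor, in both cases at most observations. The collapse is a wetting transition. Its proof rests on an entropic repulsion inequality for the sum of trees prior, which is heavy tailed and has dependent increments.
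\end{abstract}

\section{Introduction}

The strength of the dependence between two responses often varies with a covariate. Copulas separate this dependence from the margins \citep{sklar}, and conditional copulas allow it to change with the covariate \citep{patton}. A common approach is to fix a parametric family and to model its parameter, through a link function, as an unknown function of the covariate \citep{acar}. Recently, \citet{basu} represented this function by Bayesian additive regression trees \citep[BART;][]{cgm10}, with the loss-based tree prior of \citet{serafini}. They add trees five at a time while monitoring the fit, and they name the choice of the number of trees $m$ as the main question left by their work. Their samples have about 200 observations, which is also the default number of trees in BART. It is therefore natural to ask what happens when $m$ is comparable with the sample size $n$.

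Existing theory gives little warning of trouble. Tree ensembles have nearly optimal posterior contraction rates \citep{rvdp,ly}, and there are extensions to non-Gaussian responses \citep{saha}. With the usual rescaling of the terminal node values, a BART prior on symmetric trees converges to a Gaussian process as $m\to\infty$ \citep{mh}. The closest negative result that we know is due to \citet{cl}. They study binary regression with priors on step functions, and show that using a number of steps proportional to $n$ generally costs an exponential factor in marginal likelihood.

In this article, we show that the model of \citet{basu} fails in a stronger sense. Two of its features combine. The terminal node prior does not depend on $m$, and the links for the Clayton and Gumbel families place independence at $-\infty$, where the likelihood is flat. We work with one covariate, known margins and the correct family, and we write $\theta$ for the distance of the copula parameter from its value under independence. If the true $\theta$ is everywhere at most $\bt$, where $\bt\ge1$, and $m$ is at least a constant times $n\bt^2/\log(e+\bt)$, then the posterior reports independence at all but a vanishing fraction of the observations. For a constant true value, a smaller multiple of the same quantity gives estimates within a constant factor at most observations, so the order is sharp. For the Clayton family we also identify the order $n\theta^2$ at which a weak dependence is lost at most observations. These statements concern the exact posterior, so no improvement of the sampler can remove the effect.

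The mechanism is known in statistical physics as wetting. An interface that is attracted to a wall leaves it altogether when the attraction is too weak to pay for the entropy lost by staying close \citep{cv,giacomin}. We borrow the fractional moment and change of measure method developed for disordered versions of these models by \citet{toninelli} and \citet{dglt}. That method starts from a renewal process, which a sum of trees does not provide, because the jumps of a tree are correlated and share a heavy tailed variance. Our main technical step, Lemma~\ref{lem:rep}, replaces the renewal structure. It uses exchangeability in the spirit of \citet{sa}, with exponential sums in place of maxima as in \citet{molchan}. We are not aware of an earlier proof of such a transition for a BART posterior.

The article is laid out as follows. Section~\ref{sec:pre} recalls the copulas and the tree prior, and Section~\ref{sec:mod} sets up the model. Section~\ref{sec:res} states the results, and Section~\ref{sec:con} discusses what remains open. The proofs are in the appendices.

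\section{Preliminaries}\label{sec:pre}

We first fix the two copula families and the law of a single tree.

\subsection{Conditional copula}

For $\theta>0$, let $C_\theta$ be either the Clayton copula with parameter $\theta$ or the Gumbel copula with parameter $\alpha=1+\theta$. That is, $C_\theta(u_1,u_2)$ equals
\[
(u_1^{-\theta}+u_2^{-\theta}-1)^{-1/\theta}
\qquad\text{or}\qquad
\exp\left[-\{(-\log u_1)^{\alpha}+(-\log u_2)^{\alpha}\}^{1/\alpha}\right].
\]
We write $c_\theta$ for the density and $E_\theta$ for the expectation, with $\theta=0$ standing for independence. Kendall's tau is $\tau(\theta)=\theta/(\theta+2)$ and $\tau(\theta)=\theta/(\theta+1)$ respectively.

The data are independent pairs $W_i=(U_{1i},U_{2i})$ observed at fixed covariate values $x_1<\dots<x_n$. The pair $W_i$ has density $c_{\theta_{0i}}$, where $\theta_{0i}>0$ may depend on $n$. The margins are thus known, as in the simulation studies of \citet{basu}. Expectation over the data is denoted by $\EE$.

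\subsection{Loss-based BART}

A tree is generated in two steps. First, an ordered binary shape $T$ with $n_L(T)$ terminal nodes is drawn from a law $\pi$ that does not depend on $n$. Splitting rules are then drawn as in \citet{cgm98}. The root holds all the observations, and an internal node holding $r$ consecutive observations is split uniformly at one of the $r-1$ places between them. We condition on the tree being valid, meaning that no internal node holds a single observation. The place between observations $i$ and $i+1$ is called \emph{position} $i$, a position used by a tree is a \emph{cut}, and a tree with one cut is a \emph{stump}.

The loss-based prior penalises the size and the imbalance of a shape through parameters $\omega$ and $\zeta$. We use it as normalised by \citet[Section~3.3]{serafini}, so that $\pi(n_L=k)=(e^\omega-1)e^{-\omega k}$ for $k\ge1$. The law of the shape given its size plays no role below.

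\section{Conditional Copula Modelling with Many Trees}\label{sec:mod}

Take $m$ independent trees, and let $f_i$ be the sum of the terminal node values that they assign to $x_i$. We denote the prior by $\Pi$ and prior expectation by $E_\Pi$. The remaining choices are those of \citet{basu}.

\paragraph*{The link function} Their links are $e^f$ for the Clayton parameter and $1+e^f$ for the Gumbel parameter. In our notation both read $\theta_i=e^{f_i}$. We fit the family that generated the data. The likelihood and the posterior probability of an event $\cE$ are
\[
\cL(f)=\prod_{i=1}^n c_{\theta_i}(W_i),\qquad
\Pi(\cE\mid W)=\frac{Z(\cE)}{Z},
\]
where $Z(\cE)=E_\Pi[\cL(f)1_{\cE}]$ and $Z=E_\Pi\cL(f)$. The quantity $Z$ is the Bayes factor of the model against independence. It integrates to one over the data, so it is almost surely finite. We call a sequence of events \emph{negligible} if their posterior probabilities tend to zero in probability as $n\to\infty$.

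\paragraph*{The terminal node values} The values of tree $t$ are independent $\mathcal N(0,\sigma_t^2)$ variables. The variances are independent $\mathrm{InvGamma}(1,2)$ variables, so that $\Pi(\sigma_t^2>v)=1-e^{-2/v}$.

\paragraph*{The number of trees} We let $m\ge1$ depend on $n$, and put
\[
\lambda=\frac mn,\qquad s(\lambda)=\sqrt{\lambda\log(e+\lambda)},\qquad
\lambda_*(\theta)=\frac{\theta^2}{\log(e+\theta)}.
\]
For large $\lambda$, $s(\lambda)$ is the typical size of an increment $f_{i+1}-f_i$. We will use that $s(t\lambda)\ge\sqrt t\,s(\lambda)$ for $t\ge1$, and that $s(\lambda_*(\theta))/\theta$ lies between two positive absolute constants.

\section{Posterior Behaviour as the Number of Trees Grows}\label{sec:res}

We need one condition on the shape prior.

\begin{assumption}\label{ass}
The probabilities $\pi_1=\pi(n_L=1)$ and $\pi_2=\pi(n_L=2)$ are positive, and $\sum_T\pi(T)R^{n_L(T)}<\infty$ for some $R>2$.
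\end{assumption}

For the loss-based prior of Section~\ref{sec:pre}, this holds whenever $\omega>\log2$, which includes the default $\omega=1.62$ of \citet{basu}.

\subsection{Collapse to independence}

Our main result needs no smoothness of the true parameter.

\begin{theorem}\label{thm:col}
Under Assumption~\ref{ass}, there is a constant $B_0$, depending only on $\pi$, such that the following holds for both families. Fix $\bt\ge1$, and suppose that $\theta_{0i}\le\bt$ for all $i$ and that $m\ge B_0\,n\lambda_*(\bt)$. Then:
\begin{enumerate}
\item For every $\epsilon>0$, the event that $\theta_i\ge\epsilon$ for at least $\epsilon n$ observations is negligible.
\item The Bayes factor against independence satisfies $n^{-1}\log Z\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix~\ref{app:col}. \end{proof}

The first part gives $n^{-1}\sum_i\Pi(\theta_i\ge\epsilon\mid W)\to0$ in probability for every $\epsilon>0$. Hence the posterior mean of $n^{-1}\sum_i\tau(\theta_i)$ tends to zero. If the $\theta_{0i}$ are bounded away from zero, then the proportion of equal-tailed 95\% credible intervals that cover the truth also tends to zero. Both test functions in the simulations of \citet{basu} are bounded above and away from zero.

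When $m/n\to\infty$, the theorem is a relative of the paradox of \citet{bartlett}, in which an ever more diffuse prior favours the null hypothesis. The harder case is a fixed ratio $m/n$. The average prior increment then stays bounded, and every observation carries a fixed amount of evidence against independence. One might expect a positive fraction of the $\theta_i$ to stay near the truth, but the theorem shows that this fraction is zero in the limit.

The idea of the proof is as follows. The likelihood acts as a wall above the true value of $f$, rewards each contact with that wall by a factor of order at most $\bt$, and is flat far below it. A random walk with steps of size $s$ that must stay below a wall next touches it after $\ell$ steps with weight of order $s^{-1}\ell^{-3/2}$. These weights are summable, so contacts cease to pay once $\bt/s$ is small. We prove a summable bound of this kind for the sum of trees prior, jointly over any number of contacts.

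\subsection{Sharpness of the bound}

The order $n\lambda_*$ in Theorem~\ref{thm:col} cannot be lowered.

\begin{theorem}\label{thm:loc}
Under Assumption~\ref{ass}, for every $\eta\in(0,1)$ there are $\rho>1$ and $b_0>0$, depending only on $\eta$ and $\pi$, such that the following holds for both families. Fix $\theta_0>0$, and suppose that $\theta_{0i}=\theta_0$ for all $i$ and that $m\le b_0\,n\lambda_*(\theta_0)$. Then the event that $\theta_i\notin[\theta_0/\rho,\rho\theta_0]$ for more than $\eta n$ observations is negligible. If $m=o(n)$, this holds for every $\eta\in(0,1)$ and $\rho>1$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:loc}. \end{proof}

Theorem~\ref{thm:col} applies to weak dependence by taking $\bt=1$. For the Clayton family, far fewer trees already remove most of it.

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{ass}, for every $\eta\in(0,1)$ there is a constant $B_\eta$, depending only on $\eta$ and $\pi$, such that the following holds for the Clayton family. Fix $\bt\in(0,1]$, and suppose that $\theta_{0i}\le\bt$ for all $i$ and that $m\ge B_\eta\,n\bt^2$. Then the event that $\theta_i\ge\eta\bt$ for at least $\eta n$ observations is negligible.
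\end{theorem}

\begin{proof} See Appendix~\ref{app:weak}. \end{proof}

For a constant Clayton parameter, the model therefore passes from finding the dependence at most observations to losing it at most observations when $m$ has order $n\lambda_*(\theta_0)$. The constants are uniform over $0<\theta_0<\infty$.

\subsection{Rescaled terminal node values}

\citet{cgm10} shrink the terminal node values by $m^{-1/2}$. Restoring this factor rules out the collapse for a constant parameter and any subexponential number of trees.

\begin{proposition}\label{prop:scale}
Let Assumption~\ref{ass} hold, let $\theta_{0i}=\theta_0>0$ for all $i$, and divide every terminal node value by $\sqrt m$. If $\log m=o(n)$, then for both families and every $\epsilon>0$ the event
\[
\Big|n^{-1}\sum_{i}C_{\theta_i}(\tfrac12,\tfrac12)-C_{\theta_0}(\tfrac12,\tfrac12)\Big|>\epsilon
\]
is negligible.
\end{proposition}

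\begin{proof} See Appendix~\ref{app:loc}. \end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the Clayton and Gumbel models of \citet{basu} tolerate only a bounded number of trees per observation. Beyond that limit the posterior becomes confident of independence, and in the cases described above the limit has order $\theta^2/\log(e+\theta)$. A procedure that searches over $m$ without rescaling the terminal node prior has to respect this limit, which for the Clayton family is tightest when the dependence is weak.

Several questions remain. Our results are asymptotic and the constants are not explicit, so they say nothing definite about the analyses with at most ten trees in \citet{basu}. We bound the transition on both sides, but we do not prove that it occurs at a single value of $m/n$. For $\theta_0<1$, we place the onset of complete collapse only between orders $n\theta_0^2$ and $n$, since Theorem~\ref{thm:weak} leaves a fraction $\eta$ of the observations uncontrolled and does not cover the Gumbel family. Finally, the repulsion argument uses the ordering of a single covariate, and we have not treated several covariates or estimated margins.

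\begin{thebibliography}{99}\small
\bibitem[Acar et~al.(2011)]{acar} Acar, E.~F., Craiu, R.~V. and Yao, F. (2011). Dependence calibration in conditional copulas: a nonparametric approach. \emph{Biometrics} 67, 445--453.
\bibitem[Anderson(1955)]{anderson} Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem[Bartlett(1957)]{bartlett} Bartlett, M.~S. (1957). A comment on D.~V. Lindley's statistical paradox. \emph{Biometrika} 44, 533--534.
\bibitem[Basu et~al.(2025)]{basu} Basu, T., Leisen, F., Villa, C. and Wilson, K. (2025). Conditional copula models using loss-based Bayesian additive regression trees. arXiv:2512.11427.
\bibitem[Caputo and Velenik(2000)]{cv} Caputo, P. and Velenik, Y. (2000). A note on wetting transition for gradient fields. \emph{Stochastic Process. Appl.} 87, 107--113.
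\bibitem[Chipman et~al.(1998)]{cgm98} Chipman, H.~A., George, E.~I. and McCulloch, R.~E. (1998). Bayesian CART model search. \emph{J. Amer. Statist. Assoc.} 93, 935--948.
\bibitem[Chipman et~al.(2010)]{cgm10} Chipman, H.~A., George, E.~I. and McCulloch, R.~E. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4, 266--298.
\bibitem[Coram and Lalley(2006)]{cl} Coram, M. and Lalley, S.~P. (2006). Consistency of Bayes estimators of a binary regression function. \emph{Ann. Statist.} 34, 1233--1269.
\bibitem[Derrida et~al.(2009)]{dglt} Derrida, B., Giacomin, G., Lacoin, H. and Toninelli, F.~L. (2009). Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.} 287, 867--887.
\bibitem[Giacomin(2007)]{giacomin} Giacomin, G. (2007). \emph{Random Polymer Models}. Imperial College Press.
\bibitem[Linero and Yang(2018)]{ly} Linero, A.~R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B} 80, 1087--1110.
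\bibitem[McCartan and Huang(2026)]{mh} McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.
\bibitem[Molchan(1999)]{molchan} Molchan, G.~M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.} 205, 97--111.
\bibitem[Patton(2006)]{patton} Patton, A.~J. (2006). Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47, 527--556.
\bibitem[Ro\v{c}kov\'a and van~der Pas(2020)]{rvdp} Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48, 2108--2131.
\bibitem[Saha(2023)]{saha} Saha, E. (2023). Generalized Bayesian additive regression trees: theory and software. arXiv:2304.12505.
\bibitem[Schwartz(1965)]{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
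\bibitem[Serafini et~al.(2024)]{serafini} Serafini, F., Villa, C., Leisen, F. and Wilson, K. (2024). Loss-based prior for CART and BART models. arXiv:2404.00359.
\bibitem[Sklar(1959)]{sklar} Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris} 8, 229--231.
\bibitem[Sparre~Andersen(1953)]{sa} Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. \emph{Math. Scand.} 1, 263--285.
\bibitem[Toninelli(2008)]{toninelli} Toninelli, F.~L. (2008). Disordered pinning models and copolymers: beyond annealed bounds. \emph{Ann. Appl. Probab.} 18, 1569--1587.
\end{thebibliography}

\appendix

\section{Bounds for the copula likelihood}

Throughout the appendices, $B$ and $b$ are positive constants that may change from line to line. They may depend on $\pi$ and on fixed exponents, but not on $n$, $m$ or the copula parameters.

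Let $y\ge z$ be the larger and the smaller of $-\log u_1$ and $-\log u_2$. Put $d=y-z$ for the Clayton family and $d=\log(y/z)$ for the Gumbel family, and set
\[
J=\frac1{u_1(1-u_1)},\qquad K=2+y+z+d.
\]
Since the margins are uniform, every moment of $K$ and every moment of $J$ of order below one is bounded uniformly over all copulas.

\begin{lemma}\label{lem:den}
For both families and all $\theta>0$:
\begin{enumerate}
\item[(a)] $c_\theta\le2(1+\theta)Je^{-\theta d}$.
\item[(b)] $c_\theta\ge e^{-\theta K}$, and $c_\theta\ge\theta e^{-\theta d}/\{32(1+y)\}$ if $\theta\ge1/3$.
\item[(c)] Under $c_\theta$, the density of $d$ at $t>0$ is at most $2(1+\theta)e^{-(1+\theta)t}$.
\end{enumerate}
For the Clayton family we also have (d): $|\log c_\theta|\le3\theta K^2$ if $\theta\le1$.
\end{lemma}

\begin{proof}
The Clayton density is
\[
c_\theta=(1+\theta)e^{z-\theta d}v^{-2-1/\theta},\qquad v=1+e^{-\theta d}-e^{-\theta y}\in[1,2].
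\]
As $1\le e^z\le J$, this gives (a) and the second part of (b). The pair $(z,d)$ has density $2c_\theta e^{-2z-d}\le2(1+\theta)e^{-z-(1+\theta)d}$, which gives (c). We can also write
\[
\log c_\theta=\log(1+\theta)-\theta(y+z)-(2+1/\theta)\log\{e^{-\theta y}+(1-e^{-\theta y})e^{-\theta z}\}.
\]
The expression in braces is at most one. By convexity it is at least $\exp\{-(1-e^{-\theta y})\theta z\}\ge\exp(-\theta^2yz)$. This gives (d) and the first part of (b).

For the Gumbel family, put $v=1+e^{-\alpha d}\in[1,2]$ and $S=yv^{1/\alpha}\in[y,y+z]$. Then
\[
c_\theta=e^{y+z-S}e^{-\theta d}v^{1/\alpha-2}(S+\theta)/y.
\]
Part (a) follows from $e^{y+z-S}\le1/u_1$, $S\le2y$ and $y\ge1-u_1$. Keeping only $S$, or only $\theta$, in the last factor gives $c_\theta\ge e^{-\theta d}v^{-2\theta/\alpha}\ge e^{-\theta(d+2)}$ and $c_\theta\ge\theta e^{-\theta d}/(4y)$. This proves (b). The pair $(z,d)$ has density $2e^{-S}(S+\theta)e^{-\theta d}v^{1/\alpha-2}$, where $S=ze^dv^{1/\alpha}$. Integration over $z$ gives $2\alpha e^{-\alpha d}v^{-2}$, which proves (c).
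\end{proof}

We now split each likelihood factor into a soft wall and a contact term. Given $\bt>0$ and $\kappa>0$, define
\begin{equation}\label{eq:split}
F_i=f_i-\log\bt,\qquad w_i=\exp(-e^{\kappa F_i}),\qquad \xi_i=\{c_{\theta_i}(W_i)-w_i^2\}_+ .
\end{equation}
Thus $c_{\theta_i}(W_i)\le w_i^2+\xi_i$, and $w_i$ does not involve the data.

\begin{lemma}\label{lem:frac}
For every $\gamma\in(1/2,1)$ there are $\kappa>0$ and $B$, depending only on $\gamma$, with the following property. Let $\bt\ge1$ and $\theta_{0i}\le\bt$ for all $i$. For every $A\subseteq\{1,\dots,n\}$ and every function $\Psi\ge0$ of $f$,
\[
\EE\Big[\Big(E_\Pi\Big[\Psi\prod_{i\in A}\xi_i\Big]\Big)^\gamma\Big]
\le\Big((B\bt)^{|A|}E_\Pi\Big[\Psi\prod_{i\in A}e^{-\kappa|F_i|}\Big]\Big)^\gamma .
\]
\end{lemma}

\begin{proof}
Put $q=\gamma/(1-\gamma)$, $\iota=1/(4q)\le1/4$, $\kappa=\iota^2/2$ and
\[
g=\big[J\{1+1/(\bt d)\}\big]^{\iota}\ge1 .
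\]
H\"older's inequality gives $\EE Y^\gamma\le(\EE[Y/G])^\gamma(\EE G^q)^{1-\gamma}$ for $Y\ge0$ and $G=\prod_{i\in A}g(W_i)$. By independence and Fubini's theorem, it suffices to prove that, for each $i$ and each fixed $f_i$,
\[
\EE\,g(W_i)^q\le B,\qquad \EE[\xi_i/g(W_i)]\le B\bt e^{-\kappa|F_i|}.
\]
We drop the index $i$. Lemma~\ref{lem:den}(c) gives $E_\theta d\le2/(1+\theta)$ and $E_\theta d^{-1/2}\le B\sqrt{1+\theta}$. As $1+\theta_0\le2\bt$, the first bound follows from the Cauchy--Schwarz inequality.

For the second, let $\xi'=c_\theta$ if $F\ge0$ and $\xi'=(c_\theta-1)_+$ if $F<0$. Then $\xi\le\xi'+2e^{-\kappa|F|}$, so it is enough to treat $\xi'$. Since $(1+\theta_0)e^{-\theta_0d}\le\min(2\bt,1+1/d)$, Lemma~\ref{lem:den}(a) gives
\[
E_{\theta_0}[\xi'/g]=E_\theta\Big[\frac{\xi'}{c_\theta}\frac{c_{\theta_0}}g\Big]\le4\bt\,E_\theta[J^{1-\iota}H],
\qquad
H=\frac{\xi'}{c_\theta}\min(1,\bt d)^\iota\min\Big(1,\frac{1+1/d}{\bt}\Big).
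\]
Each factor of $H$ lies in $[0,1]$. H\"older's inequality with exponents $1/(1-\iota/2)$ and $2/\iota$ bounds the last expectation by $B(E_\theta H)^{\iota/2}$. Recall that $e^F=\theta/\bt$, and use one factor of $H$ in each of three ranges:
\begin{align*}
\theta\ge\bt:&\quad E_\theta H\le(\bt E_\theta d)^\iota\le Be^{-\iota F};\\
1/\bt\le\theta<\bt:&\quad E_\theta H\le\bt^{-1/2}E_\theta(1+1/d)^{1/2}\le B\{(1+\theta)/\bt\}^{1/2}\le Be^{F/4};\\
\theta<1/\bt:&\quad E_\theta H\le E_0(c_\theta-1)_+=E_0(1-c_\theta)_+\le\theta E_0K\le Be^{F/2}.
\end{align*}
The last line uses Lemma~\ref{lem:den}(b). In every case $E_\theta H\le Be^{-\iota|F|}$, as required.
\end{proof}

\section{Bounds for the sum of trees prior}

Assumption~\ref{ass} is in force from now on. The increment at position $i$ is $f_{i+1}-f_i$. It is the sum of the jumps of the trees that have a cut there. A tree is valid with probability at least $\pi_1$, so conditioning on validity multiplies the probability of each valid tree by a common factor in $[1,1/\pi_1]$.

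\subsection{Entropic repulsion}

We prove three lemmas and then combine them. The first uses the stumps to show that $f$ is unlikely to return to a given level.

\begin{lemma}\label{lem:anti}
Fix $\kappa>0$ and $q\ge1$. Let $a_1<\dots<a_k$ be observations, and let $G_j\subseteq\{a_j,\dots,a_{j+1}-1\}$ be a set of positions for each $j<k$. Let $V_j$ be the sum of $\sigma_t^2$ over the stumps whose cut is in $G_j$, and put $\Gamma=\prod_{j<k}\min\{1,(\kappa^2V_j)^{-1/2}\}$. For every function $\Psi\ge0$ of the increments at positions outside $\bigcup_jG_j$,
\[
E_\Pi\Big[\Psi\prod_{j<k}e^{-\kappa|F_{a_{j+1}}|}\Big]\le E_\Pi[\Psi\Gamma],
\qquad
(E_\Pi\Gamma^q)^{1/q}\le\prod_{j<k}\frac{B}{1+s(\lambda|G_j|)}.
\]
\end{lemma}

\begin{proof}
Condition on everything except the right terminal node values of these stumps. This fixes $\Psi$. The sums of the free values over $G_1,G_2,\dots$ are independent $\mathcal N(0,V_j)$ variables, and $F_{a_{j+1}}$ is a constant plus the first $j$ of them. We integrate them from last to first. Each integration contributes at most $\min\{1,(\kappa^2V_j)^{-1/2}\}$, because $\int e^{-\kappa|t|}dt=2/\kappa$ and the standard normal density is below $1/2$. This proves the first bound.

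For the second, let $\varphi(t)=1-E_\Pi e^{-t\sigma_1^2}$. A given tree is a stump with its cut in $G_j$ with probability $p_j\ge\pi_2|G_j|/n$, and these events are disjoint. Hence, for $t_j\ge0$,
\begin{equation}\label{eq:lap}
E_\Pi e^{-\sum_jt_jV_j}=\Big\{1-\sum_jp_j\varphi(t_j)\Big\}^m\le\prod_je^{-\pi_2\lambda|G_j|\varphi(t_j)}.
\end{equation}
From $\Pi(\sigma_1^2>v)\ge b/(1+v)$ we get $\varphi(t)\ge bt\log(e+1/t)$ for $t\le1$. Let $\Lambda\ge1$ and $S=s(\Lambda)$. For $1\le u\le S^2$,
\[
\Lambda\varphi(u/S^2)\ge b\,u\,\frac{\log(e+S^2/u)}{\log(e+\Lambda)}\ge b\sqrt u,
\]
as one sees by treating $u\le\sqrt\Lambda$ and $u>\sqrt\Lambda$ separately. Since $\varphi$ is increasing,
\[
e^{-\pi_2\Lambda\varphi(t)}\le B\exp\{-bS\min(\sqrt t,1)\}\qquad(t\ge0).
\]
Now $\min(1,v^{-q/2})\le B(1+v)^{-q/2}=B\,Ee^{-v\Xi}$, where $\Xi$ has the Gamma$(q/2,1)$ law. Apply \eqref{eq:lap} with $t_j=\kappa^2\Xi_j$ for independent copies $\Xi_j$. The density of $\Xi$ at $t$ is at most $Bt^{q/2-1}$. So a factor with $\Lambda=\lambda|G_j|\ge1$ has mean at most $BS^{-q}+Be^{-bS}\le B(1+S)^{-q}$. The same final bound is trivial when $\Lambda<1$.
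\end{proof}

Taking $\Psi=1$, $q=1$ and the largest possible $G_j$, we obtain in particular
\begin{equation}\label{eq:crude}
E_\Pi\prod_{j\le k}e^{-\kappa|F_{a_j}|}\le\prod_{j<k}\frac{B}{1+s(\lambda\ell_j)},\qquad \ell_j=a_{j+1}-a_j .
\end{equation}
These factors are not summable over $\ell_j$. The next lemma supplies the missing decay, with no condition on the tails.

\begin{lemma}\label{lem:arc}
Let $h\ge0$, let $\delta_1,\dots,\delta_{2h}$ be exchangeable, and put
\[
X=\sum_{i=0}^he^{\delta_1+\dots+\delta_i},\qquad Y=\sum_{i=0}^he^{-(\delta_{h+1}+\dots+\delta_{h+i})}.
\]
Then $E(XY)^{-1/2}\le4/(h+1)$.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_h$ be the terms of $X$, divided by their sum. Fix $0\le t\le h$, and keep only the terms $i\le h-t$ of $X$ and the terms $i\le t$ of $Y$. By exchangeability, the truncated sums have the same joint law as $\sum_{i\ge t}v_i/v_t$ and $\sum_{i\le t}v_i/v_t$. Summing over $t$ gives
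\[
(h+1)E(XY)^{-1/2}\le E\sum_{t=0}^h\frac{v_t}{(\sum_{i\le t}v_i)^{1/2}(\sum_{i\ge t}v_i)^{1/2}}\le\int_0^1\frac{du}{\sqrt{u(1-u)}}<4 .
\]
The second inequality holds because the $t$-th term is at most the integral from $\sum_{i<t}v_i$ to $\sum_{i\le t}v_i$.
\end{proof}

The increments of $f$ are not exchangeable, so we extract a part of the prior for which they are. Divide the positions into consecutive \emph{windows} of $\lceil\sqrt n\rceil$ positions, the last possibly shorter. The \emph{class} of a tree records its shape and the window of each cut. Let $p$ be the prior probability of a tree, meaning its shape and its cuts. If its cuts lie in distinct windows, then every placement of the cuts in those windows is a valid tree, and we let $p'$ be the minimum of $p$ over the class. Otherwise we let $p'=0$. Independently for each tree, we label it \emph{regular} with probability $p'/p$ and \emph{irregular} otherwise. Given its class and the label regular, the cuts of a tree are independent and uniform on their windows.

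The probability $\eta_n$ that a tree is irregular tends to zero. To see this, consider trees with at most $N$ terminal nodes, each holding at least $n/N$ observations. Their total probability tends to one as $n\to\infty$ and then $N\to\infty$, because for a fixed shape the relative node sizes converge in law to products of uniform variables. For large $n$ their cuts lie in distinct windows. Also, $p$ is proportional to $\pi(T)\prod_v(|v|-1)^{-1}$, where $|v|$ is the number of observations in the internal node $v$. Within a class each $|v|$ changes by at most $2\lceil\sqrt n\rceil$. Thus $p'/p\to1$ uniformly over these trees.

The irregular trees cannot simply be discarded, since a single tree can have of order $n$ cuts at only an exponential cost. We show instead that their cuts are unlikely to come close to many prescribed points.

\begin{lemma}\label{lem:irr}
Take any collection of disjoint intervals $I$ of positions, each with one end marked. Let $D_I-1\in\{0,\dots,|I|\}$ be the number of consecutive positions of $I$, counted from the marked end, that are not cuts of an irregular tree. Put $\Theta=\prod_I(|I|+1)/D_I$. For $0<\beta'<1-1/R$ we have $E_\Pi\Theta^{\beta'}\le e^{o(m)}$ as $n\to\infty$, uniformly over the collection.
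\end{lemma}

\begin{proof}
Let $\beta_0=1-1/R$. For a fixed set $S\subseteq\{1,\dots,m\}$, define $\Theta_S$ in the same way from the cuts of the trees in $S$, ignoring the labels. We first show that $E_\Pi\Theta_S^{\beta_0}\le B^{|S|}$.

Generate these trees without conditioning on validity. Fix their shapes, and reveal the cuts one at a time, parents before children. Track the numbers $D_I$ and the product defined by the cuts revealed so far. The product starts at one, and we set it to zero if a tree turns out to be invalid.

The $D_I-1$ free positions at the marked end of $I$ form an interval without revealed cuts. The positions available to the next node form an interval bounded by revealed cuts or by the ends of the sample. So the first interval is either contained in the second or disjoint from it. The next cut changes at most one $D_I$. Given that it changes a particular one, from the value $D$, the new value is uniform on $\{1,\dots,D-1\}$. Since $i/D$ is the mean of the $i$-th order statistic of $D-1$ uniform variables, Jensen's inequality gives
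\[
\frac1{D-1}\sum_{i=1}^{D-1}(D/i)^{\beta_0}\le\int_0^1u^{-\beta_0}du=R .
\]
Each cut therefore multiplies the expected $\beta_0$-th power of the product by at most $R$. Averaging over the shapes and conditioning on validity, we get
\[
E_\Pi\Theta_S^{\beta_0}\le\Big\{\pi_1^{-1}\sum_T\pi(T)R^{n_L(T)}\Big\}^{|S|}=B^{|S|}.
\]
Finally, by H\"older's inequality,
\[
E_\Pi\Theta^{\beta'}\le\sum_SE_\Pi\big[\Theta_S^{\beta'}1\{\text{all trees in $S$ are irregular}\}\big]
\le\big(1+B\eta_n^{1-\beta'/\beta_0}\big)^m=e^{o(m)}.\qedhere
\]
\end{proof}

For a set $A$ of observations, which we call contacts, use \eqref{eq:split} to define
\[
Q(A)=E_\Pi\Big[\prod_{i\in A}e^{-\kappa|F_i|}\prod_{i\notin A}w_i\Big].
\]

\begin{lemma}[Repulsion inequality]\label{lem:rep}
Fix $\kappa>0$ and $1/2<\beta<1-1/R$. Uniformly over nonempty sets $A=\{a_1<\dots<a_k\}$, with $\ell_j=a_{j+1}-a_j$,
\[
Q(A)\le e^{o(n+m)}\prod_{j<k}\frac{B}{s(\lambda)\,\ell_j^{1/2+\beta}} .
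\]
\end{lemma}

\begin{proof}
Let $r_j=\lfloor(\ell_j-1)/3\rfloor$. Split the positions $a_j,\dots,a_{j+1}-1$ into the first $r_j$, called $I_j^-$, the last $r_j$, called $I_j^+$, and the rest, called $G_j$. Both $|G_j|$ and $r_j+1$ are at least $\ell_j/3$.

\textbf{Removing the wall:} Put
\[
X_j=\sum_{i=0}^{r_j}e^{\kappa(f_{a_j+i}-f_{a_j})},\qquad
Y_j=\sum_{i=0}^{r_j}e^{\kappa(f_{a_{j+1}-i}-f_{a_{j+1}})}.
\]
These depend only on the increments in $I_j^-$ and $I_j^+$ respectively. With $u=\min(1,e^{\kappa F_{a_j}})$,
\[
e^{-\kappa|F_{a_j}|}\prod_{i=1}^{r_j}w_{a_j+i}\le ue^{-u(X_j-1)}\le e\,ue^{-uX_j}\le1/X_j .
\]
The same bound holds for $Y_j$ on the left of $a_{j+1}$, and no $w_i$ is used twice. Split each contact factor into powers $\beta/2$, $\beta/2$ and $1-\beta$, and use $w_i\le w_i^{\beta/2}\le1$. Lemma~\ref{lem:anti}, with $(1-\beta)\kappa$ in place of $\kappa$, then gives
\[
Q(A)\le E_\Pi\prod_{j<k}(X_jY_j)^{-\beta/2}e^{-(1-\beta)\kappa|F_{a_{j+1}}|}
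\le E_\Pi\Big[\Gamma\prod_{j<k}(X_jY_j)^{-\beta/2}\Big].
\]

\textbf{Permuting the regular cuts:} Mark the left end of each $I_j^-$ and the right end of each $I_j^+$. Let $D_j^\pm$ and $\Theta$ be as in Lemma~\ref{lem:irr}. If the positions $a_j,\dots,a_{j+1}-1$ lie in one window, put $h_j=\min(D_j^-,D_j^+)-1$. For the other indices $j$, of which there are at most $\sqrt n$, put $h_j=0$. Let $P_j$ consist of the first $h_j$ positions of $I_j^-$ and the last $h_j$ positions of $I_j^+$. Truncate $X_j$ and $Y_j$ to the terms $i\le h_j$, which can only increase the bound on $Q(A)$.

Condition on the labels, the irregular trees, the classes of the regular trees, and all variances and terminal node values. This fixes the sets $P_j$ and the jump attached to each regular cut. The regular cuts remain independent and uniform on their windows. The sets $P_j$ are disjoint, and each lies in one window and contains no irregular cut. So relocating the regular cuts by a permutation of each $P_j$ preserves the conditional law and permutes the increments within each $P_j$. It leaves $\Gamma$ unchanged, because the sets $G_j$ are not touched. Average over independent uniform permutations, and apply Lemma~\ref{lem:arc} and Jensen's inequality for each $j$. We obtain
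\[
Q(A)\le E_\Pi\Big[\Gamma\prod_{j<k}\{4/(h_j+1)\}^\beta\Big].
\]

\textbf{Averaging over the irregular trees:} As $D_j^\pm\le r_j+1\le n$, we have $\min(D_j^-,D_j^+)\ge D_j^-D_j^+/(r_j+1)$, and hence
\[
\prod_{j<k}(h_j+1)^{-\beta}\le n^{\sqrt n}\,\Theta^\beta\prod_{j<k}(r_j+1)^{-\beta}.
\]
Choose $\beta<\beta'<1-1/R$ and let $1/q=1-\beta/\beta'$. H\"older's inequality and Lemmas~\ref{lem:anti} and~\ref{lem:irr} give
\[
E_\Pi[\Gamma\Theta^\beta]\le(E_\Pi\Gamma^q)^{1/q}(E_\Pi\Theta^{\beta'})^{\beta/\beta'}
\le e^{o(m)}\prod_{j<k}\frac{B}{s(\lambda)|G_j|^{1/2}} .
\]
The last three displays prove the lemma.
\end{proof}

\subsection{Small ball probabilities}

Let $\Phi(t)=\inf_{v>0}\{vt+\log\coth(v/2)\}$. Since $\sum_{k\in\mathbb Z}e^{-v|k|}=\coth(v/2)$, Gibbs' inequality shows that an integer random variable $Y$ has entropy at most $\Phi(E|Y|)$. The function $\Phi$ is concave and increasing, tends to zero at zero, and satisfies $\Phi(t)\le1+\log(1+2t)$.

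\begin{lemma}\label{lem:ball}
If $f'$ is the sum of at most $m$ prior trees, then for every $\epsilon>0$,
\[
-\log\Pi(\|f'\|_\infty\le\epsilon)\le n\Phi\{Bs(\lambda)/\epsilon\}+\Phi(Bm/\epsilon).
\]
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the expected number of trees with a cut at position $i$, so that $\sum_i\lambda_i\le Bm$. We have $E_\Pi[\sigma_1^2;\sigma_1^2\le\lambda]\le B\log(e+\lambda)$ and $E_\Pi[\sigma_1;\sigma_1^2>\lambda]\le B/\sqrt\lambda$. Bounding the two groups of trees in $L^2$ and in $L^1$ respectively gives
\[
E_\Pi|f'_{i+1}-f'_i|\le B\sqrt{\lambda_i\log(e+\lambda)}+B\lambda_i/\sqrt\lambda .
\]
The sum of these bounds over $i$ is at most $Bns(\lambda)$. Also $E_\Pi|f_1'|\le Bm$.

Let $U$ be an independent uniform variable on $[0,1)$, and put $Y_i=\lfloor f_i'/(2\epsilon)+U\rfloor$. Then $E|Y_1|=E_\Pi|f_1'|/(2\epsilon)$ and $E|Y_{i+1}-Y_i|=E_\Pi|f'_{i+1}-f'_i|/(2\epsilon)$. By subadditivity of entropy and concavity of $\Phi$, the entropy of $(Y_1,\dots,Y_n)$ is at most the right side of the claim.

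Given $U$, each value of this vector corresponds to a cube of side $2\epsilon$ for $f'$. A centred Gaussian law gives a symmetric convex set at least as much mass as any translate of it \citep{anderson}, and $f'$ is a mixture of centred Gaussian vectors. Each cube therefore has probability at most $\Pi(\|f'\|_\infty\le\epsilon)$. So the conditional entropy given $U$, and hence the entropy, is at least the left side.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of the collapse}\label{app:col}

We first bound the marginal likelihood from below, using functions that stay far from the wall.

\begin{lemma}\label{lem:low}
If $\liminf m/n>0$, then $Z\ge n^{-B}$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $V=\sum_t\sigma_t^2$, and let $V'$ be the part of this sum due to trees without cuts. Given the variances, $V'/V\in[0,1]$ has mean at least $\pi_1$, so it is at least $\pi_1/2$ with probability at least $\pi_1/2$. Also $\Pi(V\ge m)\to1$, because $\sigma_1^2$ has infinite mean.

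Fix trees and variances for which both events hold. By a Gaussian union bound, the sum of the trees with cuts is everywhere at most $\sqrt{2V\log(2n)}$ with probability at least $1/2$. Independently, the sum of the other trees is an $\mathcal N(0,V')$ constant, and it lies below $-\sqrt V-\sqrt{2V\log(2n)}$ with probability at least $n^{-B}$. Thus $\Pi(\max_if_i\le-\sqrt m)\ge n^{-B}$ for large $n$. On this event, Lemma~\ref{lem:den}(b) gives
\[
\cL(f)\ge\exp\Big\{-e^{-\sqrt m}\sum_iK(W_i)\Big\},
\]
and the right side tends to one in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
Fix $1/2<\beta<1-1/R$, and then $\gamma\in(1/2,1)$ with $\gamma(1/2+\beta)>1$. Take $\kappa$ from Lemma~\ref{lem:frac}. These choices depend only on $\pi$. Define
\[
\widetilde Z=\sum_{A\subseteq\{1,\dots,n\}}2^{|A|}E_\Pi\Big[\prod_{i\in A}\xi_i\prod_{i\notin A}w_i\Big].
\]
Expanding $\cL(f)\le\prod_i(w_i^2+\xi_i)$ shows that $Z\le\widetilde Z$. Let $\cE$ be the event in the theorem, and put $v=\max[1/2,\exp\{-(\epsilon/\bt)^\kappa\}]<1$. On $\cE$, we have $\prod_{i\notin A}w_i\le v^{\epsilon n-|A|}\le v^{\epsilon n}2^{|A|}$ for every $A$. Applying this to one of the two powers of $w_i$ in the expansion gives
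\begin{equation}\label{eq:num}
Z(\cE)\le v^{\epsilon n}\widetilde Z .
\end{equation}
The function $t^\gamma$ is subadditive, so Lemma~\ref{lem:frac} yields
\begin{equation}\label{eq:sum}
\EE\widetilde Z^\gamma\le1+\sum_{A\ne\emptyset}\{(B\bt)^{|A|}Q(A)\}^\gamma .
\end{equation}
We claim that the right side is $e^{o(n)}$. By passing to subsequences, we may assume that $\lambda$ either is bounded or tends to infinity.

\textbf{Bounded ratio:} A nonempty $A$ is determined by $a_1$ and the spacings $\ell_j$. By Lemma~\ref{lem:rep}, the sum in \eqref{eq:sum} is at most
\[
e^{o(n)}\,n(B\bt)^\gamma\sum_{k\ge1}\Big[\Big\{\frac{B\bt}{s(\lambda)}\Big\}^\gamma\sum_{\ell\ge1}\ell^{-\gamma(1/2+\beta)}\Big]^{k-1}.
\]
The inner series converges, and $s(\lambda)\ge b\sqrt{B_0}\,\bt$ if $B_0\ge1$. So a choice of $B_0$ depending only on $\pi$ makes the square bracket at most $1/2$.

\textbf{Diverging ratio:} By \eqref{eq:crude}, $Q(A)\le\{B/s(\lambda)\}^{|A|-1}$. The sum in \eqref{eq:sum} is then at most $n(B\bt)^\gamma[1+\{B\bt/s(\lambda)\}^\gamma]^n=e^{o(n)}$.

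This proves the claim. By Markov's inequality, for every $\delta>0$ we have $\widetilde Z\le e^{\delta n}$ with probability tending to one. Both parts of the theorem now follow from $Z\le\widetilde Z$, \eqref{eq:num} and Lemma~\ref{lem:low}.
\end{proof}

\subsection{Proofs of the absence of collapse}\label{app:loc}

Here $\theta_{0i}=\theta_0$ for all $i$. Let $\cL_0=\prod_ic_{\theta_{0i}}(W_i)$, and let $P_f$ be the law of the data under $f$. We use the testing argument of \citet{schwartz}. For any test $\phi\in\{0,1\}$,
\begin{equation}\label{eq:test}
\Pi(\cE\mid W)\le\phi+\frac{(1-\phi)Z(\cE)/\cL_0}{Z/\cL_0},\qquad
\EE\Big[\frac{(1-\phi)Z(\cE)}{\cL_0}\Big]=E_\Pi[1_\cE P_f(\phi=0)].
\end{equation}
By Lemma~\ref{lem:den}(a,b) and dominated convergence, $E_{\theta_0}\sup_{|t|\le\epsilon}|\log(c_{\theta_0e^t}/c_{\theta_0})|\to0$ as $\epsilon\to0$. By the law of large numbers, for every $\delta>0$ there is therefore an $\epsilon>0$ such that, with probability tending to one,
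\begin{equation}\label{eq:kl}
Z/\cL_0\ge e^{-\delta n}\,\Pi(\|f-\log\theta_0\|_\infty\le\epsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
\textbf{Large $\theta_0$:} Let $\bt=\theta_0\ge1$ and $\chi=\log[\theta_0/\{1+s(\lambda)\}]$. The first tree is a constant within $1/2$ of $\log\theta_0$ with a probability that is bounded below as $n\to\infty$. Applying Lemma~\ref{lem:ball} to the other trees, we get $\Pi(\|F\|_\infty\le1)\ge[b/\{1+s(\lambda)\}]^n$ for large $n$. On this event, Lemma~\ref{lem:den}(b) gives
\[
\log c_{\theta_i}\ge\log\theta_0-B-e\theta_0d-\log(1+y).
\]
The right side has mean at least $\log\theta_0-B$ under $c_{\theta_0}$, by Lemma~\ref{lem:den}(c). Hence $Z\ge(be^\chi)^n$ with probability tending to one.

Take $\gamma=3/4$ and the corresponding $\kappa$ in Lemma~\ref{lem:frac}. Put $\Sigma(f)=\sum_i\min(\kappa|F_i|/2,\chi)$, so that
\[
\cL(f)e^{\Sigma(f)}\le\prod_i\big(e^\chi+\xi_ie^{\kappa|F_i|/2}\big).
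\]
Expand the product, and apply Lemma~\ref{lem:frac} and then \eqref{eq:crude} with $\kappa/2$ to each of the $2^n$ terms. This gives
\[
\EE\big[(E_\Pi[\cL e^{\Sigma}])^\gamma\big]\le2^n\big[\{1+s(\lambda)\}(Be^\chi)^n\big]^\gamma .
\]
By Markov's inequality and the lower bound on $Z$, the event $\Sigma(f)>B_1n$ is negligible for some $B_1$ depending only on $\pi$.

For $b_0\le1$ we have $s(\lambda)\le B\sqrt{b_0}\,\theta_0$. So we can choose $\theta^\dagger\ge1$ large and $b_0$ small, depending only on $\eta$ and $\pi$, such that $\chi\ge B_1/\eta$ whenever $\theta_0\ge\theta^\dagger$. Then $\Sigma(f)\le B_1n$ implies that at most $\eta n$ observations have $\kappa|F_i|/2>B_1/\eta$. This proves the result for $\theta_0\ge\theta^\dagger$, with $\log\rho=2B_1/(\kappa\eta)$.

\textbf{Bounded $\theta_0$:} The following argument works for any $\theta^\dagger$ and any $\rho>1$. Let $\theta_0\le\theta^\dagger$, and call $\theta$ \emph{wrong} if it lies outside $[\theta_0/\rho,\rho\theta_0]$. By the formulae for Kendall's tau, wrong values satisfy $|\tau(\theta)-\tau(\theta_0)|\ge2b_1\theta_0$, where $b_1>0$ depends only on $\rho$ and $\theta^\dagger$.

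Let $r$ be the least positive integer with $2\exp(-rb_1^2\theta_0^2/2)\le\eta/8$. Form $N=\lfloor n/(2r)\rfloor$ blocks of $2r$ consecutive observations. For large $n$ we have $N\ge b_2n\theta_0^2$, where $b_2>0$ depends only on $\eta$, $\rho$ and $\theta^\dagger$. Pair off the observations in each block, and flag the block if the mean of the $r$ concordance signs differs from $\tau(\theta_0)$ by at least $b_1\theta_0$. By Hoeffding's inequality, a block is flagged with probability at most $\eta/8$ under the truth. Under $P_f$, it is flagged with probability at least $7/8$ if $\theta_i$ is constant and wrong on it. Let $\phi=1$ if at least $\eta N/4$ blocks are flagged. Then $\EE\phi\to0$.

Let $\cE$ be the event in the theorem. If $\cE$ holds and the trees have at most $\eta N/3$ cuts in total, then for large $n$ at least $\eta N/2$ blocks are constant and wrong. Hoeffding's inequality then gives $P_f(\phi=0)\le e^{-\eta N/8}$. By Assumption~\ref{ass}, the prior probability of more cuts is at most $B^m2^{-\eta N/3}$. So the expectation in \eqref{eq:test} is at most $B^me^{-\eta N/8}$.

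With prior probability at least $b^m$, no tree has a cut and all variances lie in $[1,2]$. The prior probability in \eqref{eq:kl} is therefore at least $b^m/\sqrt m$ times a positive number depending only on $\epsilon$ and $\theta_0$. Take $\delta=\eta b_2\theta_0^2/32$. By \eqref{eq:test} and \eqref{eq:kl}, $\cE$ is negligible if $Bm\le\eta b_2n\theta_0^2/32$ for large $n$. Since $\lambda_*(\theta_0)\le\theta_0^2$, this holds after reducing $b_0$. It also holds whenever $m=o(n)$, which proves the last statement on taking $\theta^\dagger=\theta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
The first tree has no cut and has $\sigma_1^2\in[m,2m]$ with probability at least $b/m$. Given this, its rescaled value lies within any fixed $\epsilon'>0$ of $\log\theta_0$ with probability bounded below. Apply Lemma~\ref{lem:ball} with radius $\epsilon'\sqrt m$ to the other trees. Since $s(\lambda)^2/m=\log(e+\lambda)/n\to0$, the prior probability in \eqref{eq:kl} is $e^{-o(n)}$ for every radius.

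Let $\phi=1$ if the fraction of the $W_i$ in $[0,\frac12]^2$ differs from $C_{\theta_0}(\frac12,\frac12)$ by more than $\epsilon/2$. By Hoeffding's inequality, $\EE\phi\le2e^{-n\epsilon^2/2}$, and the same bound holds for $P_f(\phi=0)$ on the stated event. The result follows from \eqref{eq:test} and \eqref{eq:kl}.
\end{proof}

\subsection{Proof for weak dependence}\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\textbf{Comparison with independence:} Taylor's theorem in $\log t$ gives
\[
t^{4/3}\le1+\tfrac43(t-1)+(\log t)^2(1+t^{4/3})\qquad(t>0).
\]
For $\theta\le1$, Lemma~\ref{lem:den}(a,d) therefore yields
\[
E_0c_\theta^{4/3}\le1+B\theta^2\big(E_0K^4+E_\theta[K^4J^{1/3}]\big)\le1+B\theta^2 .
\]
Let $\psi=1\{u_1\le\frac12,u_2\le\frac12\}-\frac14$. Then
\[
E_\theta\psi=\tfrac14\big[\{1-(1-2^{-\theta})^2\}^{-1/\theta}-1\big]\ge b\min(\theta,1),
\]
since this function is positive and continuous, has a positive slope at zero, and tends to $1/4$ at infinity. Put $G=\exp\{\bt\sum_i\psi(W_i)\}$, and let $E_0$ now refer to $n$ independent uniform pairs. Hoeffding's lemma gives
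\[
E_0G\le e^{n\bt^2/8},\qquad E_0[\cL(f)/G]\le\exp\Big\{n\bt^2/8-b\bt\sum_i\min(\theta_i,1)\Big\}.
\]
With $\cL_0=\prod_ic_{\theta_{0i}}(W_i)$, H\"older's inequality shows that every event $\cE$ satisfies
\begin{align*}
\EE Z(\cE)^{1/8}&\le(E_0\cL_0^{4/3})^{3/4}(E_0G)^{1/8}(E_0[Z(\cE)/G])^{1/8}\\
&\le e^{Bn\bt^2}\Big(E_\Pi\Big[1_\cE\exp\Big\{-b\bt\sum_i\min(\theta_i,1)\Big\}\Big]\Big)^{1/8}.
\end{align*}
By Markov's inequality and Lemma~\ref{lem:low}, there is a $B_2\ge1$, depending only on $\pi$, for which the following are negligible:
\begin{enumerate}
\item[(i)] the event $\sum_i\min(\theta_i,1)\ge B_2n\bt$;
\item[(ii)] any event with prior probability at most $e^{-B_2n\bt^2}$.
\end{enumerate}

\textbf{Time spent near the truth:} Put $\rho=2B_2/\eta$. If $\bt\ge1/\rho$, the result follows from Theorem~\ref{thm:col} with upper bound $1$ and $\epsilon=\eta\bt$, provided that $B_\eta\ge B_0\rho^2$. So assume $\rho\bt<1$. Outside the event in (i), fewer than $\eta n/2$ observations have $\theta_i\ge\rho\bt$. Since $1/\rho\le\eta$, it remains to show that the event $\cE'$ that $|F_i|\le\log\rho$ for at least $\eta n/2$ observations is negligible.

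Let $r=\lceil\bt^{-2}\rceil$. On $\cE'$, some residue class modulo $r$ contains $k=\lceil\eta n/(2r)\rceil$ such observations. Their spacings are at least $r$, and $\lambda r\ge B_\eta$. We use $1\{|F_i|\le\log\rho\}\le\rho e^{-|F_i|}$, the bound \eqref{eq:crude} with $\kappa=1$, and a union bound over the subsets of each class. This gives
\[
\Pi(\cE')\le r\,2^{n/r+1}\rho\,\{B\rho/s(B_\eta)\}^{k-1}.
\]
We have $n\bt^2\le2n/r$. So if $B_\eta$ is large enough in terms of $\eta$ and $\pi$, the right side is at most $e^{-B_2n\bt^2}$ for all large $n$. Then $\cE'$ is negligible by (ii).
\end{proof}

\end{document}
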